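# A Sharp Accuracy Threshold for Composite Optimization with One Concave Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prox-convex method of Uzun, Luo, Açıkmeşe and Aravkin minimizes $g(x)+h(C(x))+s(R(x))$ under the condition that each convex channel of $R$ is smooth or enters $s$ monotonically. We show that one exception to this condition rules out every nontrivial worst-case guarantee of approximate criticality. Let $F=g-r$, where $g$ is convex and $2$-Lipschitz, $r$ is an explicit $1$-Lipschitz norm, and $F$ has a minimizer in the unit ball of $\mathbb R^m$. Ignoring $r$ gives a $1$-critical point, and the origin is within distance $1$ of a critical point. For every fixed $\varepsilon<1$ and $\delta<1$, we prove that coming within distance $\delta$ of an $\varepsilon$-critical point requires $\exp(m^{\Omega(1)})$ exact convex solves. This holds for randomized algorithms that may minimize $g+\psi$ for any closed convex $\psi$. If $g$ is instead given by a polynomial-time evaluation program, the task is at least as hard as Sink-of-Verifiable-Line, which is intractable under cryptographic assumptions. Both results carry over to Clarke, limiting and Fréchet stationarity. They also hold for smooth channels of exponentially large curvature.

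## 1 Introduction

Uzun, Luo, Açıkmeşe and Aravkin [1] study the problem
$$\min_{x\in\mathbb R^m}\ g(x)+h(C(x))+s(R(x)),$$
with $g$, $h$ and the channels $r_i$ of $R$ convex, and with $C$ and $s$ smooth. Their *monotone-or-smooth* assumption requires a channel to be differentiable wherever $s$ weights it negatively. We ask what any method built on convex subproblems can guarantee without this assumption.

It suffices to consider one channel, with $s(y)=-y$ and $h=0$:
$$F(x)=g(x)-r(x),\qquad g\text{ convex and }2\text{-Lipschitz},\quad r\text{ convex and }1\text{-Lipschitz}.\tag{1}$$
We also require $g$ and $F$ to be coercive, and $F$ to have a global minimizer in the unit ball. A point $x$ is **$\varepsilon$-critical** if
$$\operatorname{dist}\big(\partial g(x),\partial r(x)\big)\le\varepsilon.$$
An **$(\varepsilon,\delta)$-solution** is any point within distance $\delta$ of an $\varepsilon$-critical point. The Fréchet, limiting and Clarke subdifferentials of $F$ all lie in $\partial g-\partial r$. A lower bound for criticality therefore applies to all three.

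**Remark 1.1 (Modeling scope).** Negatively weighted channels arise when a convex predicate is negated, as in obstacle avoidance or the premise of an implication. Our basic channel is
$$r(x)=M^{-1/2}\sum_{j=1}^M\|x_j\|,$$
where $x_1,\dots,x_M$ are blocks of coordinates. It can be read as the scaled total distance from $M$ trajectory nodes to a point obstacle.

Two kinds of solution are easy to obtain. A minimizer of $g$ is $1$-critical, and the origin is a $(0,1)$-solution. We prove that the task is intractable as soon as both parameters are below $1$.

| Goal for (1) | Worst-case number of convex solves |
|---|---|
| $(1,0)$-solution | at most $1$ |
| $(0,1)$-solution | $0$ |
| Prox-convex step of length at most $\varepsilon$ | $O(\varepsilon^{-2})$ (Remark 3.1) |
| $(\varepsilon,\delta)$-solution, for any fixed $\varepsilon,\delta<1$ | at least $\exp(m^{\Omega(1)})$ (Theorem 3.3) |

**Related Works:** For weakly convex composite problems, a short model step certifies a nearby point of small slope [2]. This is the link between step length and stationarity in [1]. For differences of convex functions, critical points are the classical target of the DC algorithm [3]. Several methods reach directional stationarity asymptotically [4, 5, 6]. Gratton and Toint [7] give iteration bounds and slow examples for the DC algorithm itself.

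For Lipschitz functions, Goldstein stationarity is attainable with polynomially many queries [8]. That notion averages gradients taken at different points. The closest work to ours is by Kornowski and Shamir [9]. They prove that coming near a single approximately Clarke stationary point takes exponentially many local queries, at a small constant accuracy. Kornowski, Padmanabhan and Shamir [10] extend this to regular functions and to local decrease. These bounds concern local oracles for $F$. They do not cover algorithms that solve convex subproblems globally or inspect a description of the function.

On the computational side, Tian and So [11] prove hardness of *testing* stationarity for piecewise affine functions. Ahmadi and Hall [12] prove hardness of approximating critical points of polynomials. Smooth problems on bounded domains are cryptographically hard [13] and CLS-complete [14] when the accuracy is exponentially small relative to the smoothness constant. In (1), the Lipschitz constants, the initial gap and both accuracy parameters are all constants.

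We use several ideas from earlier work. A hidden cone of descent, exposed by a small displacement, appears in [9]. Verifiable lines come from [15, 13], and Rubinstein [16] embeds lines in Euclidean space through error-correcting codes. Our bisection rule is inspired by searching with unreliable answers [17].

**Main contributions:**

*A sharp threshold for convex solves.* Theorem 3.3 gives an unconditional lower bound for every $\varepsilon,\delta<1$. The oracle returns exact minimizers of $g+\psi$ for arbitrary closed convex $\psi$, and all local information about $g$. It thus covers variable metrics, trust regions, bundles and randomization.

*Hardness with the program in hand.* Theorem 3.2 reduces Sink-of-Verifiable-Line to the same task, for the same range of $\varepsilon$ and $\delta$. Here $g$ is given by an evaluation program. We do not claim that $g$ has a small linear or conic representation.

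*A limit inside the original class.* Both theorems hold for a smooth channel with curvature $\beta_R\le2^m$, which satisfies the assumptions of [1]. So the cost of near-stationarity in that class cannot be polynomial in $m$ and $\log\beta_R$ (Corollary 3.1).

The proof has two main parts. Separating the scales of the blocks lets a *convex* function carry out a bisection search. A budget shared across the blocks then keeps almost all of them out of equilibrium until the search is complete. The second part is what pushes the threshold to $1$.

**Notation.** Norms are Euclidean unless marked otherwise, and $N_X$ is the normal cone of $X$. Let $\phi$ be the $\mathcal C^2$ function equal to $0$ on $(-\infty,0]$, to $10t^3-15t^4+6t^5$ on $[0,1]$, and to $1$ on $[1,\infty)$.

## 2 The hard instances

This section states the underlying search problem, defines a smooth bisection rule for it, and builds that rule into $g$.

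### 2.1 Assumptions

**Definition 2.1 (Verifiable line).** A verifiable line consists of a length $T=2^k$, a string $u_0\in\{0,1\}^\ell$, and circuits $V,S,P$. It is promised that there are *labels* $u_0,\dots,u_T\in\{0,1\}^\ell$ such that:

- $V(t,u)=1$ if and only if $u=u_t$, for $0\le t\le T$;
- $S(t,u_t)=u_{t+1}$ for $t<T$, and $P(t,u_t)=u_{t-1}$ for $t>0$.

The task is to find $u_T$. We set $u_t=u_0$ for $t<0$ and $u_t=u_T$ for $t>T$.

Without $P$, this is Sink-of-Verifiable-Line. The two versions are polynomially equivalent (Appendix 4.1).

**Assumption 2.1.** Sink-of-Verifiable-Line has no randomized polynomial-time algorithm.

Bitansky, Paneth and Rosen [15] derive this assumption from subexponentially secure indistinguishability obfuscation and injective one-way functions. We use it only for conclusions about running time.

Fix a verifiable line and $\varepsilon,\delta\in[0,1)$. Set
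$$n=\Big\lceil\frac{k+20}{1-\max\{\varepsilon,\delta\}}\Big\rceil,\qquad M=n^2,\qquad \alpha=4n,\qquad\gamma=n^{-2},\qquad\theta=\gamma/\alpha.$$
Below, "polynomial" means polynomial in $n$ and the size of the line.

**Lemma 2.1 (Decoding).** There are a polynomially bounded $N$ and a polynomial-time map $E$ from $\{0,1\}^\ell$ to nonnegative unit vectors of $\mathbb R^N$, all orthogonal to a coordinate vector $e_*$, with the following property. Given $z\ne0$, one can compute in polynomial time a list containing every $u$ with $\langle z,E(u)\rangle\ge\frac\theta4\|z\|$.

The proof is in Appendix 4.2. Write $e_t=E(u_t)$. For an integer $t$ and $t\le\tau\le t+1$, let $w(\tau)$ be the unit vector in the direction of
$$(1-\phi(\tau-t))\,e_t+\phi(\tau-t)\,e_{t+1}.$$
This combination has norm at least $1/\sqrt2$. Hence $w$ is $\mathcal C^2$, and its first two derivatives are bounded by absolute constants.

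### 2.2 Questions and hints

The variable $x$ has $M$ blocks. Block $j$ belongs to *phase* $\lceil j/n\rceil$ and consists of *slots* $x_{ij}\in\mathbb R^N$ for $0\le i\le\lceil j/n\rceil$. All sums run over existing slots. There are at most $J=2n^3$ slots.

For a ratio $\sigma\in(0,1)$ chosen below, define rescaled coordinates by
$$x_{ij}=c_{ij}y_{ij},\qquad c_{0j}=1,\qquad c_{ij}=\sigma^j\quad(i\ge1).$$

We call the index $i$ a *question*. It asks for the label at a time $\tau_i$. For at most $n$ arguments, put
$$\operatorname{smax}\{t_a\}=\tfrac1n\ln\sum_a e^{nt_a},\qquad\operatorname{smin}\{t_a\}=-\operatorname{smax}\{-t_a\}.$$
Then $\max\le\operatorname{smax}\le\max+1$ and $\min-1\le\operatorname{smin}\le\min$.

Set $\tau_0=T$. For $l=1,\dots,n$, define the following functions of $y$:
$$\begin{aligned}
f_{il}&=\phi\Big(2\sum_{j\le(l-1)n}\sqrt{\|y_{ij}\|^2+(8M)^{-2}}-1\Big)\qquad(1\le i<l),\\
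A_l&=\operatorname{smax}\{0,\ f_{il}\tau_i:\ 1\le i<l\},\\
B_l&=\operatorname{smin}\{T,\ \tau_i+T\phi(A_l+1-\tau_i):\ 1\le i<l\},\\
\tau_l&=(A_l+B_l)/2.
\end{aligned}\tag{2}$$
The flag $f_{il}$ records whether question $i$ was answered before phase $l$. Roughly, $A_l$ is the latest answered time and $B_l$ is the next asked time above it. By induction, $-1\le\tau_l\le T+1$.

Put $w_i=w(\tau_i)$. Then $w_0=e_T$ is constant. For any slot $(i,j)$ with $i\ge1$,
$$w_i\text{ depends only on slots }(i',j')\text{ with }i'\ge1\text{ and }j'<j.\tag{3}$$

Let $\chi(t)=\phi(4+t)\phi(4-t)$. This function equals $1$ on $[-3,3]$ and vanishes outside $(-4,4)$. The *hint* for question $i$ is
$$\pi_i=\chi(\tau_i)+\sum_{i'\ge1,\ j}\chi(\tau_i-\tau_{i'})\,\phi\big(16M\langle y_{i'j},w_{i'}\rangle-1\big)\in[0,J].\tag{4}$$
It is positive only if $\tau_i$ is near time $0$ or near a time whose label is already encoded in $y$.

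The reflection $O_i=I-(e_*-w_i)(e_*-w_i)^\top$ maps $e_*$ to $w_i$. Consider the maps $\tau_i$, $\alpha\pi_i$ and $O_iv$, for $\|v\|\le\alpha$, on the set where all $\|y_{ij}\|\le1$. Each is a composition of $O(n)$ $\mathcal C^2$ maps whose first two derivatives are bounded by $(nT)^{O(1)}$. By the chain rule, their first two derivatives in $y$ have norm at most
$$\Lambda=(nT)^{C_0n}$$
for an absolute integer $C_0$. This bound depends on neither the labels nor $\sigma$. We now choose
$$\sigma=(16n^5\Lambda)^{-2},\qquad\eta=\sigma^{M+1},\qquad\rho=\tfrac12\sigma^{2M+1},\qquad\mu=\sigma^{2M+2}.$$
These numbers have polynomial bit length, and $\sigma\le n^{-10}/256$.

### 2.3 The objective

For a unit vector $w$, define
$$K(w)=\{v:\|v\|\le\alpha,\ \langle v,w\rangle\le\gamma\},\qquad
G(z;w)=\max_{v\in K(w)}\Big\{\langle v,z\rangle-\frac\mu2\|v\|^2\Big\}.$$
The function $G(\cdot\,;w)$ has slope at most $\gamma$ in the direction $w$. The maximizer over the ball $\|v\|\le\alpha$ alone is $z/\max\{\mu,\|z\|/\alpha\}$. Checking when it lies in $K(w)$ gives
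$$\langle z,w\rangle\le\max\{\mu\gamma,\theta\|z\|\}\quad\Longrightarrow\quad
G(z;w)=\max_{\|v\|\le\alpha}\Big\{\langle v,z\rangle-\frac\mu2\|v\|^2\Big\}.\tag{5}$$
The right side does not involve $w$.

Each question has one budget, shared by all blocks:
$$X=\Big\{x:\ \sum_j\|y_{0j}\|^2\le(1-1/n)^2,\quad\sum_j\|y_{ij}\|\le1\ \ (1\le i\le n)\Big\}.$$
This convex body lies in the unit ball, because $n\sigma\le1/n$. Define
$$g_0(x)=\frac1n\sum_{i,j}c_{ij}\Big[G(y_{ij}-\eta\pi_iw_i;\,w_i)+\frac\gamma2\|y_{ij}\|^2\Big],\qquad
g(x)=\min_{x'\in X}\big\{g_0(x')+2\|x-x'\|\big\}.\tag{6}$$

**Definition 2.2 (Admissible channel).** A channel $r(x)=\frac1n\sum_j\nu_j(x_j)$ is admissible if each $\nu_j$ is convex and $1$-Lipschitz, and
$$\langle\xi,z\rangle\ge(1-1/n)\|z\|\qquad\text{whenever }\|z\|\ge\rho\text{ and }\xi\in\partial\nu_j(z).$$

The same $g$ will work for every admissible channel. There are three main examples.

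- **Euclidean:** $\nu_j(z)=\|z\|$.
- **Smooth:** $\nu_j(z)=\|z\|^2/(2\rho)$ for $\|z\|\le\rho$, and $\|z\|-\rho/2$ otherwise.
- **Polyhedral:** $\nu_j(z)=\|D_jz\|_1$, for any matrices with $(1-1/n)\|z\|\le\|D_jz\|_1\le\|z\|$. Such matrices exist with polynomially many rows [18].

## 3 Theoretical Analysis

The analysis has five steps. (i) The function $g$ is convex, and its gradient nearly separates over the slots (Lemma 3.1). (ii) Few phases have fully consistent answers (Lemma 3.2). (iii) Every $(\varepsilon,\delta)$-solution therefore encodes $u_T$ (Theorem 3.1). (iv) The function $g$ can be evaluated without solving the line (Lemma 3.3 and Theorem 3.2). (v) An exact convex solve reveals only polynomially many labels (Theorem 3.3).

### 3.1 Convexity

Let $q_{ij}\in K(w_i)$ be the maximizer that defines $G(y_{ij}-\eta\pi_iw_i;w_i)$.

**Lemma 3.1 (Separation of scales).** The function $g_0$ is $\mathcal C^1$ and is $\frac{\gamma}{2n}$-strongly convex on $X$. For $x\in X$,
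$$\|n\nabla_{x_{ij}}g_0(x)-q_{ij}\|\le2\gamma.\tag{7}$$
Moreover,
$$v\in\partial g(x),\ \ \|v\|<2\quad\Longrightarrow\quad x\in X\ \text{ and }\ v\in\nabla g_0(x)+N_X(x).\tag{8}$$
For every admissible $r$, the pair $(g,r)$ satisfies all the requirements of (1).

***Proof.*** Since $K(w_i)=O_iK(e_*)$, the function $ng_0$ is the maximum, over all choices of $v_{ij}\in K(e_*)$, of
$$L_v(y)=\sum_{i,j}c_{ij}\Big[\langle O_iv_{ij},y_{ij}\rangle-\eta\pi_i\langle v_{ij},e_*\rangle-\frac\mu2\|v_{ij}\|^2+\frac\gamma2\|y_{ij}\|^2\Big].$$
For a direction $d$ in $y$-space, put $Q=\sum c_{ij}\|d_{ij}\|^2$. Let $d_{<j}$ be the part of $d$ in the slots named in (3). Then
$$c_{ij}\|d_{<j}\|^2\le\sigma Q\quad(i\ge1),\qquad\eta\|d\|^2\le\sigma Q.$$

The second derivative of $c_{ij}\langle O_iv_{ij},y_{ij}\rangle$ along $d$ vanishes for $i=0$. For $i\ge1$, its absolute value on $X$ is at most
$$c_{ij}\Lambda\big(2\|d_{<j}\|\|d_{ij}\|+\|d_{<j}\|^2\big)\le\Lambda(2\sqrt\sigma+\sigma)Q.$$
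Each hint term contributes at most $\eta\Lambda\|d\|^2\le\Lambda\sigma Q$ in absolute value. Therefore
$$d^\top\nabla^2L_v\,d\ge(\gamma-4J\Lambda\sqrt\sigma)\,Q=\gamma Q/2.$$
Since $c_{ij}\le1$, the quantity $Q$ is at least the squared length of the corresponding direction in $x$-space. Taking the maximum over $v$ proves strong convexity.

The maximizing $v$ is unique. By Danskin's theorem, $ng_0$ is $\mathcal C^1$ and has the gradient of that $L_v$. Differentiating in $x_{ij}=c_{ij}y_{ij}$ gives $q_{ij}+\gamma y_{ij}$ and two kinds of further terms. By (3), the terms from the reflections come from later blocks, and total at most $J\Lambda\sigma$. The terms from the hints total at most $J\Lambda\eta\sigma^{-M}=J\Lambda\sigma$. Since $2J\Lambda\sigma\le\gamma$, we obtain (7).

As an infimal convolution, $g$ is convex and $2$-Lipschitz. If $x'$ attains the minimum in (6), then
$$\partial g(x)=\big(\nabla g_0(x')+N_X(x')\big)\cap2\,\partial\|\cdot\|(x-x').$$
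A subgradient of norm below $2$ forces $x'=x$, which proves (8).

Finally, $g(x)\ge\min_Xg_0+2\|x\|-2$, so $g$ and $F$ are coercive. A minimizer of $F$ satisfies $\partial r(x)\subseteq\partial g(x)$, so it lies in $X$ by (8). $\square$

### 3.2 Counting settled phases

Fix any $y$. Let $H\subseteq\{1,\dots,n\}$ be a set such that $f_{il}=0$ for all $l$ whenever $i\notin H$. We use the following terms.

- The *held times* are $0$ and the times $\tau_i$ with $i\in H$.
- A question $i\in\{0,\dots,n\}$ is *reachable* if $\tau_i$ is within distance $3$ of a held time.
- A phase $l$ is *settled* if question $0$ is not reachable and $f_{il}=1$ for every reachable $i$ with $1\le i<l$.

**Lemma 3.2 (Bisection).** At most $k$ phases are settled.

***Proof.*** Let $l$ be settled. For $1\le i<l$, a reachable question has flag $1$ and so lies in $H$. An unreachable question is not in $H$ and so has flag $0$. Define
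$$a=\max\big(\{0\}\cup\{\tau_i:i\in H,\ i<l\}\big),\qquad b=\min\{\tau_i:0\le i<l,\ \tau_i>a\}.$$
Since $a\le T+1$ and question $0$ is unreachable, $T>a$. Thus $b$ exists and $b\le T$. It is the time of an unreachable question, so it is more than $3$ away from every held time. In particular, $b-a>3$.

We claim that $B_{l'}\le b$ and $\tau_{l'}<b$ for all $l'\ge l$. Argue by induction on $l'$. Every $i\in H$ with $i<l'$ has $\tau_i<b$, and hence $\tau_i<b-3$. So $A_{l'}<b-2$. One of the arguments defining $B_{l'}$ then equals $b$. This gives $B_{l'}\le b$ and $\tau_{l'}<b$, as claimed.

At phase $l$ itself, $a\le A_l\le a+1$. In the definition of $B_l$, an argument with $\tau_i\le a$ is at least $T-1$, and every other argument is at least $b$. Thus $b-2\le B_l\le b$, and
$$|\tau_l-(a+b)/2|\le1.$$

Let $l'>l$ be another settled phase, with corresponding numbers $a'$ and $b'$. The claim gives $a\le a'<b$, so $b'\le b$. The open interval $(a',b')$ does not contain $\tau_l$. Hence
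$$b'-a'-2\le\tfrac12(b-a-2).$$
At every settled phase $1<b-a-2<2^k$. There can therefore be at most $k$ such phases. $\square$

The lemma places no restriction on the answers in unsettled phases. They may be fractional or arrive late.

### 3.3 Location of the approximately critical points

**Theorem 3.1 (Every solution encodes the last label).** Let $r$ be admissible, and let $\hat x$ be an $(\varepsilon,\delta)$-solution for $g-r$. Then some block $j$ satisfies
$$\langle\hat x_{0j},e_T\rangle\ge\tfrac\theta4\|\hat x_{0j}\|>0.$$

***Proof.*** Let $x$ be $\varepsilon$-critical, with $\|x-\hat x\|\le\delta$. There are $v\in\partial g(x)$ and $\xi_j\in\partial\nu_j(x_j)$ such that
$$\frac1M\sum_j\|nv_j-\xi_j\|^2\le\varepsilon^2.\tag{9}$$
Since $\|v\|\le1+\varepsilon<2$, (7) and (8) apply. Thus $x\in X$, and
$$\|nv_{ij}-q_{ij}-\lambda_{ij}p_{ij}\|\le2\gamma,\qquad p_{ij}\in\partial\|\cdot\|(y_{ij}),\tag{10}$$
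where
$$\lambda_{0j}=\lambda_0\|y_{0j}\|,\qquad\lambda_{ij}=\lambda_i\sigma^{-j}\quad(i\ge1).$$
Here $\lambda_i\ge0$ is the multiplier of budget $i$, and it vanishes unless that budget is tight. In particular,
$$\|q_{ij}+\lambda_{ij}p_{ij}\|\le3n.\tag{11}$$

*Step 1 (Every slot lies near its ray).* Fix a slot and drop its indices. The optimality conditions for $q$ give
$$y=(\mu+\kappa)q+(t+\eta\pi)w,\qquad\kappa,t\ge0,$$
where $\kappa>0$ requires $\|q\|=\alpha$, and $t>0$ requires $\langle q,w\rangle=\gamma$. If $\|q\|<\alpha$, then
$$y=\mu q+t'w\qquad\text{for some }t'\ge\eta\pi.\tag{12}$$

Suppose instead that $\|q\|=\alpha$ and $y\ne0$. Then (11) forces $\langle q,y\rangle<0$. This implies $\langle q,w\rangle<0$, so $t=0$. Taking the inner product of the formula for $y$ with $y$ now gives $\|y\|\le\eta\pi$.

Since $\mu\alpha\le\eta/2$, every slot is within $\eta J$ of the ray $\mathbb R_+w$. Consequently,
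$$\|y_{ij}\|\le\langle y_{ij},w_i\rangle+2\eta J\le\langle y_{ij},w_i\rangle+\frac1{8M}.\tag{13}$$

Let $H$ consist of the questions $i\ge1$ for which $\langle y_{ij},w_i\rangle\ge1/(8M)$ for some $j$. For $i\notin H$, (13) bounds the sum in (2) by $3/8$, so all its flags vanish. Lemma 3.2 therefore applies to $H$. By (4), every reachable question has $\pi_i\ge1$.

*Step 2 (Each budget spoils at most one block).* Suppose, for a contradiction, that $\lambda_0=0$. Call a slot *open* if $\lambda_{ij}\le\gamma$, and *closed* if $\lambda_{ij}>2\alpha$. By (11), open slots satisfy (12) and closed slots are zero. All slots of question $0$ are open.

For $i\ge1$, consecutive multipliers $\lambda_{ij}$ differ by the factor $1/\sigma\ge2\alpha/\gamma$. So at most one slot of question $i$ is neither open nor closed. Call a block *regular* if each of its slots is open or closed. At most $n$ blocks are irregular.

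*Step 3 (Few regular blocks are small).* Let $j$ be a regular block in a phase $l<n$, with $\|x_j\|<\rho$.

If slot $(i,j)$ is open, then $\|y_{ij}\|<\eta/2$. By (12), $\pi_i<1$, so question $i$ is unreachable. This includes $i=0$.

If slot $(i,j)$ is closed, budget $i$ is tight and all slots $(i,j')$ with $j'\ge j$ are zero. The whole budget is spent before block $j$, so $f_{i,l+1}=1$.

Thus phase $l+1$ is settled. By Lemma 3.2, and allowing for the last phase, at most $(k+1)n$ regular blocks have $\|x_j\|<\rho$.

*Step 4 (The other regular blocks have almost full residual).* Let $j$ be regular, with $\|x_j\|\ge\rho$. For an open slot, (12) gives
$$\langle q,y\rangle\le\mu\alpha^2+\gamma t'\le\gamma\|y\|+2\mu\alpha^2.$$
Closed slots are zero. Summing over the slots and using (10),
$$\langle nv_j,x_j\rangle\le4\gamma\sqrt{n+1}\,\|x_j\|+2(n+1)\mu\alpha^2\le\frac2n\|x_j\|.$$
The last inequality uses $n\ge20$ and $\mu=2\sigma\rho$. Admissibility of $r$ now yields $\|nv_j-\xi_j\|\ge1-3/n$.

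By Steps 2 and 3, this holds for at least $M-(k+2)n$ blocks. Then (9) gives
$$\varepsilon\ge\Big(1-\frac{k+2}n\Big)^{1/2}\Big(1-\frac3n\Big)\ge1-\frac{k+5}n,$$
contrary to the choice of $n$. Hence $\lambda_0>0$.

*Step 5 (Reading off the label).* Budget $0$ is tight, so $\sum_j\|x_{0j}\|^2=(1-1/n)^2$. By (13), the vector of positive parts $(\langle x_{0j},e_T\rangle_+)_j$ has norm at least $1-2/n$.

Since $\delta\le1-3/n$, the corresponding vector for $\hat x$ has norm at least $1/n$. One of its $n^2$ entries is at least $1/n^2$. As $\|\hat x\|\le2$ and $\theta=1/(4n^3)$, the theorem follows. $\square$

### 3.4 Evaluation and computational hardness

A *test* asks whether $u=u_t$ for a given pair $(t,u)$. For $\bar x\in X$, the procedure $\mathrm{Read}(\bar x)$ does the following.

1. For each question $i$, compute an integer $t_i$ within distance $1$ of $\tau_i(\bar x)$. Formula (2) uses no labels.
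2. Apply Lemma 2.1 to each nonzero slot $\bar y_{ij}$. Test each listed string at all integer times $t$ with $|t-t_i|\le2$.
3. Use $S$ and $P$ to obtain all labels within $12$ steps of time $0$ or of a successful test.

This takes polynomially many tests and, for rational $\bar x$, polynomial time.

**Lemma 3.3 (Locality).** The output of $\mathrm{Read}(\bar x)$ gives an explicit formula for $g_0$ on
$$U=\{x\in X:\|x-\bar x\|\le\sigma^{3M+3}\}.$$

***Proof.*** On $U$ we have $\|y-\bar y\|\le\mu\sigma\le1/\Lambda$. Thus $|\tau_i-t_i|\le2$, and $w_i$ involves only the labels at times within $2$ of $t_i$. Call question $i$ *known* if Read obtained all those labels.

Suppose that no test for question $i$ succeeds. Then $\langle\bar y_{ij},e_t\rangle\le\frac\theta4\|\bar y_{ij}\|$ at each of those times. Throughout $U$, it follows that
$$\langle y_{ij},w_i\rangle\le\tfrac\theta2\|y_{ij}\|+2\mu\sigma\le\max\{\theta\|y_{ij}\|,\mu\gamma\}\le\frac1{16M}.\tag{14}$$
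So the slots of question $i$ contribute nothing to any hint.

Consequently, if $\pi_i>0$ somewhere in $U$, then $\tau_i$ is there within $4$ of time $0$, or of the time of a question with a successful test. The labels needed for question $i$ are then within $12$ steps of time $0$ or of that test. So $i$ is known.

An unknown question therefore has zero hint. It also has no successful test, so it satisfies (14), and (5) gives its terms in $g_0$ without any label. The remaining terms involve only known questions. $\square$

**Theorem 3.2 (Reduction from verifiable lines).** Given a verifiable line and rational $\varepsilon,\delta\in[0,1)$, one can construct an instance of (1) with the Euclidean channel, or with the smooth channel, such that:

1. $g$ is given by a program that computes $g(x)$ to error $2^{-b}$, for any rational $x$ and integer $b\ge1$;
2. $u_T$ can be computed from any rational $(\varepsilon,\delta)$-solution.

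The construction, the evaluation and the decoding take time polynomial in their input lengths, in $b$, and in $1/(1-\max\{\varepsilon,\delta\})$. Hence, under Assumption 2.1, for no fixed $\varepsilon,\delta<1$ does a randomized polynomial-time algorithm find $(\varepsilon,\delta)$-solutions of all such instances.

***Proof.*** By Lemma 3.3, one call of Read supplies a formula for $g_0$ at a rational point of $X$. Each value of $G$ is a convex problem in two dimensions. All operations in the formula have Lipschitz constants of polynomial bit length. So $g_0$ and its gradient can be evaluated to $b$ bits in polynomial time.

The body $X$ is explicit, lies in the unit ball, and contains the ball of radius $\sigma^M/n$ about the origin. The ellipsoid method [19, Chapter 4] therefore solves the convex problem in (6) to $b$ bits in polynomial time. This proves the first claim.

For the second claim, apply Lemma 2.1 to each nonzero slot $\hat x_{0j}$ of the solution, and check the listed strings with $V(T,\cdot)$. By Theorem 3.1, one of them is $u_T$. $\square$

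### 3.5 Lower bound on convex solves

The algorithm now knows $r$ and has unlimited computing power. It accesses $g$ through two kinds of call.

- A *convex solve* takes any proper closed convex $\psi$ and returns the exact solution set of $\min(g+\psi)$.
- A *local call* takes a point $x$ and returns the germ of $g$ at $x$. This includes $g(x)$ and all of $\partial g(x)$.

**Theorem 3.3 (Convex-solve complexity).** There is an absolute constant $c>0$ with the following property. Fix $\varepsilon,\delta\in[0,1)$. For infinitely many $m$, there is a distribution of functions $g$ on $\mathbb R^m$ such that, for every fixed admissible channel $r$:

- each pair $(g,r)$ is an instance of (1);
- any randomized algorithm that makes at most $2^{m^c}$ calls and outputs at most $2^{m^c}$ points includes an $(\varepsilon,\delta)$-solution with probability at most $2^{-m^c}$.

***Proof.*** Take $\ell=2k$, fix $u_0$, and draw $u_1,\dots,u_T$ independently and uniformly. Sections 2 and 3 use the circuits only to perform tests and to obtain neighboring labels, so the construction applies. For fixed $\varepsilon,\delta$ we have $n=O(k)$. Thus $m\le k^{C_1}$ for an absolute constant $C_1$ and all large $k$.

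*Step 1 (Polynomially many Reads simulate one call).* Given $\psi$, define
$$\psi_*(x')=\inf_x\{\psi(x)+2\|x-x'\|\}.$$
If $\psi_*\equiv-\infty$, then $g+\psi$ is unbounded below and the answer is empty. Otherwise $\psi_*$ is finite, convex and $2$-Lipschitz. Let $x^\circ$ be the unique minimizer of $g_0+\psi_*$ on $X$. Exchanging the two minimizations gives
$$\arg\min(g+\psi)=\arg\min_x\{\psi(x)+2\|x-x^\circ\|\}.$$
It therefore suffices to find $x^\circ$.

After $q$ value and subgradient queries, the center-of-gravity method has error at most $(1-1/e)^{q/m}$ times the oscillation of the objective on $X$ [20, Theorem 2.1]. By (7), that oscillation is polynomially bounded. Each query costs one Read.

By strong convexity, polynomially many Reads give a point within $\sigma^{3M+3}/2$ of $x^\circ$. One more Read determines $g_0$ on a neighborhood of $x^\circ$ in $X$, and hence determines $x^\circ$ exactly.

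For a local call at $x$, apply this argument with $\psi$ the indicator of $\{x\}$. The minimizer in (6) is unique and depends continuously on $x$. So the same neighborhood determines the germ of $g$ at $x$.

*Step 2 (Reads advance slowly).* Consider an algorithm with at most $2^{k/2}$ calls and at most $2^{k/2}$ outputs. Simulate its calls by Step 1, and decode its outputs as in Theorem 3.2. For large $k$, this takes fewer than $T/12$ Reads and at most $2^k$ tests.

Compare this run with a modified one. In its $q$th Read, every test at a time $t>12(q-1)$ is declared to fail. All the final decoding tests are also declared to fail.

By induction, the tests in the $q$th modified Read depend only on $u_0,\dots,u_{12(q-1)}$ and the algorithm's randomness. Likewise, the decoding tests are independent of $u_T$. Each declared failure is therefore wrong with probability $2^{-2k}$.

The two runs agree except with probability at most $2^{-k}$. When they agree, Theorem 3.1 shows that no output is an $(\varepsilon,\delta)$-solution. Taking $c=1/(2C_1)$ gives $m^c\le k/2$ for large $k$, which completes the proof. $\square$

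**Corollary 3.1 (Dependence on channel curvature).** Fix $\varepsilon,\delta<1$. Consider instances of (1) that satisfy the monotone-or-smooth and standing assumptions of [1], with channel curvature at most $\beta_R$, where $\beta_R\ge2$. No randomized algorithm using a number of calls polynomial in $m$ and $\log\beta_R$ can, on every such instance, come within distance $\delta$ of a point with $\operatorname{dist}(0,\partial F)\le\varepsilon$ with probability at least $1/2$.

***Proof.*** Use the smooth channel. Its gradient has Lipschitz constant $1/(n\rho)$, whose logarithm is $O(n^4)$. Since $m\ge N\ge n^5$ by Appendix 4.2, we may take $\beta_R=2^m$ for large $k$.

The level sets of $F$ are compact, so the assumptions of [1] hold. Also $\partial F=\partial g-\nabla r$, so stationarity and criticality coincide. Apply Theorem 3.3. $\square$

**Remark 3.1 (Step length as a stopping rule).** Run prox-convex on (1) from the origin, with the identity metric, linearizing $r$ by any subgradient. The model majorizes $F$, so a step from $x$ to $x^+$ lowers $F$ by at least $\frac12\|x^+-x\|^2$. Since $F(0)-\min F\le3$, one of the first $q$ steps has length at most $\sqrt{6/q}$.

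The $O(\varepsilon^{-2})$ residual bound of [1] thus holds for (1) even without the monotone-or-smooth assumption. However, on the instances of Theorem 3.3, with high probability each of the first $2^{m^c}$ iterates is farther than $\delta$ from every $\varepsilon$-critical point. A small residual then no longer certifies near-stationarity.

## 4 Appendix

### 4.1 Adding a predecessor circuit

We recall Bennett's pebbling argument [21], which is used for this purpose in [15, 13]. Take a line with only $S$ and $V$, and pad its length to $2^b$ by repeating the last label.

Let $W(a,0)$ be the move that toggles a pebble at position $a+1$. For $d\ge1$, let $W(a,d)$ be the concatenation of
$$W(a,d-1),\qquad W(a+2^{d-1},d-1),\qquad W(a,d-1).$$
Suppose that $a$ is pebbled and all positions strictly between $a$ and $a+2^d$ are empty. Induction on $d$ gives three facts.

- The sequence $W(a,d)$ has $3^d$ moves, and its net effect is to toggle $a+2^d$.
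- At most $d+1$ positions in $(a,a+2^d]$ are pebbled at once.
- Each move toggles a position whose predecessor is pebbled.

Run $W(0,b)$ from a single pebble at $0$. The pebbled positions after $t$ moves can be computed from the ternary digits of $t$. Let the new label at time $t$ be the list of old labels at those positions, padded to a fixed length.

The old verifier identifies this list uniquely. A move in either direction deletes one entry or computes one entry with $S$, so both neighboring labels are computable. The last list contains the last old label. Padding $3^b$ to a power of two gives a line as in Definition 2.1. The reverse reduction simply discards $P$.

### 4.2 Proof of Lemma 2.1

Put $\vartheta=\theta/4$, and let $p$ be the least prime greater than $64\ell/\vartheta^6$. Regard $u\in\{0,1\}^\ell$ as the coefficient vector of a polynomial of degree less than $\ell$ over $\mathbb F_p$. Let $E(u)$ be $p^{-1/2}$ times the indicator vector of its graph in $\mathbb F_p^2$. Append one zero coordinate for $e_*$, so that $N=p^2+1$.

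Normalize $\|z\|=1$, and define
$$Z=\{(a,b)\in\mathbb F_p^2:\ z_{ab}\ge\vartheta/(2\sqrt p)\}.$$
Then $|Z|\le4p/\vartheta^2$. Suppose that $\langle z,E(u)\rangle\ge\vartheta$, and that the graph of $u$ meets $Z$ in $t$ points. By the Cauchy–Schwarz inequality, $\vartheta\le\vartheta/2+\sqrt{t/p}$. Hence
$$t^2\ge\vartheta^4p^2/16>4\ell p/\vartheta^2\ge\ell|Z|.$$

The Guruswami–Sudan algorithm [22] lists all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell|Z|}$ points of $Z$, in time polynomial in $p$, $\ell$ and $|Z|$. This list contains every required $u$. $\square$
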